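# An Elementary Proof of the Stability Characterization for Dynamic Fictitious Play and Dynamic Gradient Play

Claude

*Autonomous unpublished manuscript*

***Abstract*— Shamma and Arslan characterized the derivative gains for which fictitious play and gradient play, equipped with a fast approximate differentiator, are locally stable at a Nash equilibrium. Their proof applies the complex Routh–Hurwitz criterion to a quadratic and then passes to a limit. We prove both characterizations from one short lemma, which uses only the relations between the roots and coefficients of that quadratic. No stability criterion or perturbation theorem is needed. The argument also covers the cases of equality and gives an explicit sufficient speed for the differentiator. For fictitious play, the published statement can fail at one exceptional gain. We give a counterexample and the correct condition at that gain.**

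## I. Overview

This paper concerns players who adjust their strategies in response to one another without knowing one another's utilities. Under fictitious play (FP), each player best responds to the opponent's empirical frequencies. Under gradient play (GP), each takes a projected gradient step.

Neither mechanism need reach a Nash equilibrium. The classical counterexamples for FP are those of Shapley in 1964 [9] and Jordan in 1993 [5]. In 2003, Hart and Mas-Colell [3] extended the obstruction to uncoupled dynamics without auxiliary states.

Shamma and Arslan [8] showed that derivative action can overcome this obstruction. Their players respond to a forecast built from a derivative gain $\gamma$ and a differentiator of speed $\lambda$. The main result of [8] identifies the gains that make the linearized dynamics stable for large $\lambda$. It appears there as Theorem 3.6 for FP and Theorem 4.2 for GP, and it is the subject of this paper.

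Reference [8] proves the GP version and omits the FP proof as similar. The proof associates a complex quadratic with each eigenvalue of the standard dynamics. It then invokes the complex Routh–Hurwitz criterion (see [2]) and extracts the large-$\lambda$ behavior of two inequalities, one of them cubic in $\lambda$. The other natural route is singular perturbation [6], which interprets the conditions as stability of a fast and a slow subsystem. That route requires a perturbation theorem. Both need further work when a condition holds with equality, since the leading terms are then inconclusive.

We keep the reduction to a quadratic, which is due to [8], and replace the rest. Let $-S$ be the real part of the sum of the two roots, and let $-R$ be the real part of the sum of their reciprocals. The conditions of [8] say that $S$ grows linearly with $\lambda$ while $R$ stays above a positive constant. But if one root is unstable, the other root $s$ must satisfy both $S\le |s|$ and $R\le 1/|s|$, so $SR\le 1$. This proves sufficiency. Necessity follows from $S>0$ and one evaluation of the quadratic on the real axis.

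That stability forces $S>0$ and $R>0$ is classical; see [10] for coefficient conditions on complex Hurwitz polynomials. We claim no priority for these elementary facts about quadratics, only for the resulting proof and the correction at the exceptional gain.

There are several related lines of work. Reference [1] carries derivative action to evolutionary games, and [7] studies low-pass filters in state derivative feedback. We cite these two for context and have not examined their proofs. References [11], [12] establish stabilizability by general higher order dynamics, and [4] obtains global stability for anticipatory payoffs under concavity assumptions.

Section II describes the dynamics, and Section III proves the lemma. Sections IV and V deduce the results for FP and GP. Section VI treats more than two players, and Section VII concludes.

**Notation**

— $-i$ is the opponent of player $i$, and $j=\sqrt{-1}$.

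— $\Delta(m)$ is the probability simplex in $\mathbb R^m$, and $\Pi_\Delta$ is the Euclidean projection onto it.

— $\mathbf 1$ is the all-ones vector. The columns of $N$ form an orthonormal basis of $\mathbf 1^\perp$, in the dimension required by context.

— $\sigma$ is the logit map, $\sigma(v)_k=e^{v_k}/\sum_l e^{v_l}$, with Jacobian $\nabla\sigma$.

— A polynomial or linear system is *stable* if all of its roots or eigenvalues have negative real part. For a linear system this is asymptotic stability.

— An upper bound of the form $1/0$ means $+\infty$.

## II. Setup

### A. Static Game

Player $i\in\{1,2\}$ chooses $p_i\in\Delta(m_i)$ and has utility
$$p_i^TM_ip_{-i}-\tau\, p_i^T\log p_i .$$
We take $\tau>0$ for FP and $\tau=0$ for GP. Fix a Nash equilibrium $(q_1^*,q_2^*)$. For FP, this means $q_i^*=\sigma(M_iq_{-i}^*/\tau)$. For GP, we assume that the equilibrium is completely mixed. All actions of player $i$ then earn the same payoff, so $N^TM_iq_{-i}^*=0$.

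### B. Derivative Action

Let $\gamma,\lambda>0$. Each empirical frequency $q_i$ is passed through the filter $\dot r_i=\lambda(q_i-r_i)$. Following [8], approximate *derivative action FP* (DAFP) is
$$\dot q_i=\sigma\big(M_i(q_{-i}+\gamma\dot r_{-i})/\tau\big)-q_i, \tag{1}$$
and approximate *derivative action GP* (DAGP) is
$$\dot q_i=\Pi_\Delta\big[q_i+M_i(q_{-i}+\gamma\dot r_{-i})\big]-q_i. \tag{2}$$

### C. Local Dynamics

Write $q_i=q_i^*+Nx_i$ and $r_i=q_i^*+Ny_i$. Both mechanisms have a linearization of the form
$$\dot x=Ax+\gamma(A+\kappa I)\dot y,\qquad \dot y=\lambda(x-y). \tag{3}$$

For DAFP, the chain rule gives
$$\kappa=1,\qquad A=\begin{pmatrix}-I&D_1\\D_2&-I\end{pmatrix},\qquad D_i=\tfrac1\tau N^T\nabla\sigma(M_iq_{-i}^*/\tau)M_iN. \tag{4}$$

For DAGP, the projection of a vector $v$ onto the affine hull of the simplex is $q_i^*+NN^T(v-q_i^*)$. At $v=q_i^*+M_iq_{-i}^*$, this is the strictly positive vector $q_i^*$. For nearby $v$ it therefore lies in the simplex and equals $\Pi_\Delta[v]$. Hence (2) coincides with (3) near the equilibrium, with
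$$\kappa=0,\qquad A=\begin{pmatrix}0&N^TM_1N\\N^TM_2N&0\end{pmatrix}. \tag{5}$$
These are the linear systems (12) and (23) of [8].

Set $c=1-\kappa\gamma$. The function $e^{st}(x,y)$ solves (3) exactly when $x=(1+s/\lambda)y$ and
$$\big[s(s+\lambda c)I-\big((1+\gamma\lambda)s+\lambda\big)A\big]y=0 .$$
The matrix in brackets has eigenvalues
$$P_\mu(s)=s(s+\lambda c)-\mu\big((1+\gamma\lambda)s+\lambda\big), \tag{6}$$
where $\mu$ ranges over the eigenvalues of $A$. Thus *(3) is stable if and only if every $P_\mu$ is stable.*

## III. The Characteristic Quadratic

For $\mu=a+jb\ne0$, define
$$\alpha=c-\gamma a,\qquad \beta=\gamma-\frac{ca}{a^2+b^2}.$$
Since $\beta|\mu|^2=\gamma b^2-a\alpha$,
$$a<0\ \text{ and }\ \alpha>0\quad\Longrightarrow\quad\beta>0. \tag{7}$$

*Lemma 3.1: Let $\gamma>0$, $c\le1$ and $\mu\ne0$.*

1) *If $\alpha,\beta>0$, then $P_\mu$ is stable for every positive $\lambda\ge(a+1/\beta)/\alpha$.*
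2) *If $P_\mu$ is stable for arbitrarily large $\lambda$, then either $\alpha,\beta>0$ or $\gamma a=c<0$. When $c=1$, stability for a single $\lambda>0$ implies $\alpha,\beta>0$.*

*Proof:* The roots $s_1,s_2$ have sum $(1+\gamma\lambda)\mu-\lambda c$ and product $-\lambda\mu\neq0$. Therefore
$$S:=-\operatorname{Re}(s_1+s_2)=\lambda\alpha-a,\qquad R:=-\operatorname{Re}\Big(\frac1{s_1}+\frac1{s_2}\Big)=\beta+\frac1\lambda .$$
Recall that $\operatorname{Re}s$ and $\operatorname{Re}(1/s)$ have the same sign.

1) The hypotheses give $S\ge1/\beta$ and $R>\beta$, so $SR>1$. If $\operatorname{Re}s_1\ge0$, then $0<S\le|s_2|$ and $0<R\le1/|s_2|$, so $SR\le1$, a contradiction. The same applies to $s_2$.

2) Stability gives $S>0$, that is, $\lambda\alpha>a$.

Suppose $a<0$. Taking $\lambda$ large shows that $\alpha\ge0$. (For $c=1$, $\alpha>0$ is automatic.) Then either $\alpha=0$, which means $\gamma a=c<0$, or $\alpha,\beta>0$ by (7).

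Suppose $a\ge0$. Then $\alpha>0$, and hence $c>0$. Take a stabilizing $\lambda$ with $c(1+\gamma\lambda)>1$. (For $c=1$, every $\lambda>0$ satisfies this inequality.) By (6),
$$\Big(1+\frac{\lambda c}{s_1}\Big)\Big(1+\frac{\lambda c}{s_2}\Big)=\frac{P_\mu(-\lambda c)}{P_\mu(0)}=1-c(1+\gamma\lambda)<0 .$$
Two numbers in the open right half plane cannot have a negative real product. So one root, say $s_1$, satisfies $-\operatorname{Re}(1/s_1)\ge1/(\lambda c)\ge1/\lambda$. Since $-\operatorname{Re}(1/s_2)>0$, we obtain $R>1/\lambda$, that is, $\beta>0$. ∎

From now on $A$ is nonsingular, with eigenvalues $\mu_k=a_k+jb_k$ and corresponding $\alpha_k,\beta_k$. Put $\bar a=\max_ka_k$. When all $\alpha_k,\beta_k$ are positive, the lemma shows that (3) is stable for every positive $\lambda\ge\lambda_0$, where
$$\lambda_0=\max_k\frac{a_k+1/\beta_k}{\alpha_k}. \tag{8}$$

## IV. Dynamic FP

In this section $A$ is given by (4), and $c=1-\gamma$.

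### A. Approximate DAFP

Call the gain $\gamma$ *exceptional* if $\bar a=(1-\gamma)/\gamma<0$. Each equilibrium has at most one exceptional gain, and such a gain exceeds 1. For all other gains, the following is Theorem 3.6 of [8].

*Theorem 4.1: Let $A$ in (4) be nonsingular, and suppose that $\gamma>0$ is not exceptional. The linearization of approximate DAFP is stable for all large $\lambda$ if and only if*
$$\bar a<\frac{1-\gamma}{\gamma},\qquad\text{when }\bar a<0; \tag{9}$$
$$\max_k\frac{a_k}{a_k^2+b_k^2}<\frac{\gamma}{1-\gamma}<\frac1{\bar a},\qquad\text{when }\bar a\ge0. \tag{10}$$
*Here (10) is understood to fail at $\gamma=1$. When the condition holds, every positive $\lambda\ge\lambda_0$ gives stability.*

*Proof:* By Lemma 3.1, stability for large $\lambda$ forces $\gamma a_k\le c$ for all $k$. An eigenvalue with $\gamma a_k=c<0$ would then have $a_k=\bar a$, making $\gamma$ exceptional. So stability for large $\lambda$ is equivalent to positivity of all $\alpha_k,\beta_k$, that is, to
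$$\gamma\bar a<1-\gamma\qquad\text{and}\qquad(1-\gamma)\frac{a_k}{a_k^2+b_k^2}<\gamma\ \text{ for all }k. \tag{11}$$
If $\bar a<0$, the first inequality is (9), and it implies the others by (7). If $\bar a\ge0$, each of (10) and (11) forces $\gamma<1$, and they are then rearrangements of each other. ∎

As usual, stability of the linearization implies local exponential stability of the smooth nonlinear dynamics.

### B. The Exceptional Gain

Theorem 3.6 of [8] makes no exception, and so asserts that stability for large $\lambda$ fails at an exceptional gain. This assertion can be false.

Take $M_1=M_2=I_2$, $\tau=1$ and $q_1^*=q_2^*=(1/2,1/2)$. Then $D_1=D_2=1/2$, so $A$ has eigenvalues $-1/2$ and $-3/2$. At $\gamma=2$, both sides of (9) equal $-1/2$, and (9) fails. Yet the quadratics (6) are
$$s^2+\tfrac12s+\tfrac12\lambda\qquad\text{and}\qquad s^2+\big(2\lambda+\tfrac32\big)s+\tfrac32\lambda,$$
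and both are stable for every $\lambda>0$.

The next result completes the characterization. It is not used elsewhere in the paper.

*Proposition 4.1: At an exceptional gain, the linearization of approximate DAFP is stable for all large $\lambda$ if and only if $\gamma\ge2$ or every eigenvalue of $A$ with real part $\bar a$ is real.*

*Proof:* An eigenvalue with $a_k<\bar a$ has $\alpha_k>0$, and $\beta_k>0$ by (7). Its quadratic is stable for large $\lambda$. It remains to consider $\mu=a+jb$ with $\gamma a=c<0$. If $b=0$, then $P_\mu(s)=s^2-as-\lambda a$, which is stable.

Suppose $b\ne0$. Put $\theta=\lambda/(1+\gamma\lambda)$, and shift the roots to $t_1=s_1+\theta$ and $t_2=s_2+\theta$, labeled so that $|t_1|\ge|t_2|$. Then
$$t_1t_2=P_\mu(-\theta)=\theta(\theta-\lambda c)>0,\qquad t_1+t_2=a+2\theta+j(1+\gamma\lambda)b .$$
Thus $t_2=\rho\,\overline{t_1}$ with $\rho=t_1t_2/|t_1|^2>0$. Taking real parts in the sum gives
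$$\operatorname{Re}s_1=\frac{(a+\theta)-\rho\theta}{1+\rho},\qquad\operatorname{Re}s_2=\frac{\rho(a+\theta)-\theta}{1+\rho}.$$
As $\lambda\to\infty$, the quantity $a+\theta$ increases strictly to $(2-\gamma)/\gamma$. If $\gamma\ge2$, both real parts are therefore negative for every $\lambda$.

If $\gamma<2$, note that $t_1t_2=O(\lambda)$ while $|t_1|\ge\gamma\lambda|b|/2$. Hence $\rho\to0$ and $\operatorname{Re}s_1\to(2-\gamma)/\gamma>0$. ∎

## V. Dynamic Gradient Play

In this section $A$ is given by (5), and $c=1$.

### A. Approximate DAGP

The equivalence of 2) and 3) below is Theorem 4.2 of [8]. Statement 1) adds that no choice of $\lambda$ can rescue a gain outside the stated interval.

*Theorem 5.1: Consider approximate DAGP at a completely mixed Nash equilibrium, with $A$ in (5) nonsingular. The following are equivalent:*

1) *The local dynamics (3) are stable for some $\lambda>0$.*
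2) *They are stable for all large $\lambda$.*
3) *The gain satisfies*
$$\max_k\frac{a_k}{a_k^2+b_k^2}<\gamma<\frac1{\bar a}.$$

*When these hold, every positive $\lambda\ge\lambda_0$ gives stability.*

*Proof:* Since $A$ has zero trace, $\bar a\ge0$. So 3) says exactly that all $\alpha_k,\beta_k$ are positive. Part 1) of Lemma 3.1 shows that 3) implies 2), with the stated bound. Clearly 2) implies 1). Part 2) of the lemma, with $c=1$, shows that 1) implies 3). ∎

### B. Example: The Shapley Game

In the Shapley game, $M_1=M_2$ is a cyclic $3\times3$ permutation matrix. Its eigenvalues on $\mathbf 1^\perp$ are $e^{\pm2\pi j/3}$, and the eigenvalues of $A$ are these numbers and their negatives. All have modulus 1 and real part $\pm1/2$. The stabilizing gains are therefore $1/2<\gamma<2$. For $\gamma=1$, formula (8) guarantees stability for every $\lambda\ge5$.

## VI. Multiplayer Games

Lemma 3.1 does not involve the number of players, so the multiplayer extensions in [8] follow as well.

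For FP with differentiable best responses, the linearization is (3) with $\kappa=1$ and $A=-I+D$, where $D$ is the Jacobian of the joint best response in the coordinates $x$. Theorem 4.1 and Proposition 4.1 hold with the same proofs.

For GP with utilities $p_i^T\sum_{l\ne i}M_{il}p_l$, the projection argument of Section II-C gives (3) with $\kappa=0$. The matrix $A$ has off-diagonal blocks $N^TM_{il}N$ and zero diagonal blocks. Its trace is zero, so the proof of Theorem 5.1 applies.

For example, in the Jordan game, $A$ is the negative of a cyclic $3\times3$ permutation matrix, with eigenvalues $-1$ and $e^{\pm\pi j/3}$. Again the stabilizing gains are $1/2<\gamma<2$, and $\lambda\ge5$ suffices at $\gamma=1$.

## VII. Concluding Remarks

The two inequalities of Shamma and Arslan can be read directly from the sum of the roots of a quadratic and the sum of their reciprocals. This gives one proof for FP and GP that includes the cases of equality, and it locates the only gain at which the published FP statement needs correction. The bound (8) is sufficient but need not be the least possible. As in the original characterization, the conclusions are local.
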